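# Sharp Consistency Thresholds for Shape Clustering by Model Selection in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapes expanded in a finite basis can be clustered by minimizing an information criterion over partitions. Mirshahi, Partovi-Nia and Asgharian proposed such a criterion, CLUSBIC, and studied its consistency for a fixed collection of shapes. We let the number of shapes, the number $C$ of clusters and the number $K$ of basis functions grow with the sample size $N$. The errors are Gaussian, with a variance that is known or, under a growth condition, estimated. Each shape has its own design matrix, and the penalty $\lambda$ per cluster satisfies $\lambda/K\to\infty$; CLUSBIC uses $\lambda=K\log N$.

For well-separated clusters we find, to first order, the smallest penalty that is consistent for all designs. It is given by a large-deviation formula that holds for any $C$. When $\log C=o(\lambda)$, the formula shows that CLUSBIC tolerates clusters of up to $(\pi/2)K\log N$ shapes whatever the designs, and fails beyond this size when the designs are equal. We then remove the strong separation assumption. If the designs are comparable up to a constant, $\log C=o(\lambda)$ and the cluster centres are not crowded, three conditions are necessary and sufficient for consistency, up to their boundary. An example shows that the crowding condition cannot be dropped.

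## Introduction

The outline of a cell can be summarized by the coefficients of a Fourier or spherical harmonic expansion. Grouping cells then amounts to deciding which regression vectors are equal. Mirshahi, Partovi-Nia and Asgharian [1] score each partition of the shapes with a BIC-type criterion, CLUSBIC. Their main result, Theorem 2 of [1], states that it selects the true partition as the number of points per shape grows. The argument follows Nishii [2] and keeps the number of shapes, the basis and the coefficients fixed. It does not cover a growing collection of cells, where the number of competing partitions grows faster than exponentially.

Two other lines of work are close to this question. For panel regressions with a fixed number of latent groups, [3, 4, 5, 6] give sufficient conditions on the rate of the penalty. For spherical Gaussian mixtures with a known number of components, sharp exact recovery thresholds are given in [7, 8]. The most recent refinement [9] allows unequal cluster sizes and logarithmically many clusters. Royer [10] treats an unknown number of clusters, up to unspecified constants. The estimators in [7, 8, 9, 10] run in polynomial time, whereas we study a global minimizer, as does the theorem of [1].

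With equal designs, CLUSBIC reduces to the DP-means objective [11]. It is classical that halving a large Gaussian cluster removes a fraction $2/\pi$ of its variance in one direction [12]. The notion of a minimal penalty is due to Birgé and Massart [13]. We know of no earlier result that identifies the minimal penalty for partitions of regressions with unequal designs, or with a diverging number of clusters.

We obtain two such results. Theorem 1 concerns well-separated clusters and arbitrary designs. It identifies the minimal penalty of a given design under a growth condition. It also shows that equal designs are the least favourable ones, and computes their minimal penalty for any number of clusters. Theorem 2 concerns comparable designs and uncrowded centres, and gives the sharp separation requirements as well. Theorem 1 contains the Gaussian case of the theorem in [1].

The next section recalls the shape model. Section 1 states the theorems, Section 2 works out special cases, and Section 3 concludes. The theorems are proved in Appendices A and B, and the auxiliary results in Appendix C.

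## Shape Modelling

Shape $i$ is observed at $N_i$ points of its boundary, and $\mathbf y_i$ is the vector of measured radii. The matrix $\mathbf X_i$ holds the values of $K$ basis functions at the corresponding angles. The angles, and hence $\mathbf X_i$, may differ between shapes. A surface described by three coordinate functions fits the same framework after stacking. Nothing below depends on the choice of basis.

## 1 Shape Clustering

### 1.1 Linear Models

For $i=1,\dots,D$, let
$$\mathbf y_i=\mathbf X_i\beta_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2\mathbf I_{N_i}),\tag{1}$$
with independent errors and each $\mathbf X_i$ of full column rank $K$. Put
$$N=\sum_iN_i,\qquad W_i=\mathbf X_i^{\mathrm T}\mathbf X_i/\sigma^2,\qquad W_B=\sum_{i\in B}W_i,\qquad \|v\|_A^2=v^{\mathrm T}Av.$$

The true partition $m_0=\{G_1,\dots,G_C\}$ groups the shapes with equal $\beta_i$. Cluster $G_a$ has size $n_a$ and centre $\beta_{(a)}$. We write $a(i)$ for the cluster of shape $i$, and $n_{\max}=\max_an_a$. Every quantity may depend on $N$, and limits are taken as $N\to\infty$.

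### 1.2 The Clustering Criterion

For a partition $m$ with $|m|$ blocks, let $\mathrm{RSS}(m)$ be the residual sum of squares when one coefficient vector is fitted to each block. The criterion is
$$N\log\{\mathrm{RSS}(m)/N\}+\lambda|m|\quad(\sigma\text{ unknown}),\qquad \mathrm{RSS}(m)/\sigma^2+\lambda|m|\quad(\sigma\text{ known}).\tag{2}$$
The choice in [1] is $\lambda=K\log N$. We keep the name CLUSBIC for general $\lambda$, and assume throughout that
$$\lambda/K\to\infty\quad\text{and, if $\sigma$ is unknown,}\quad DK+C\lambda=o(N).\tag{3}$$

We write w.h.p. for "with probability tending to one". CLUSBIC is *consistent* if w.h.p. $m_0$ is the unique minimizer of (2) over all partitions. It *fails* if w.h.p. $m_0$ is not a minimizer.

### 1.3 Consistency of CLUSBIC

We first measure how much can be gained by splitting a true cluster. For $z\sim\mathcal N(0,\mathbf I_K)$, let
$$F(z;w_1,\dots,w_k)=\max_{j\le k}\,(2z^{\mathrm T}w_j-\|w_j\|^2),$$
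and define
$$V_{a,k}=\sup_{b_1,\dots,b_k}\sum_{i\in G_a}\mathrm E\,F(z;W_i^{1/2}b_1,\dots,W_i^{1/2}b_k),\qquad V=\max_a\,\sup_{k\ge2}\frac{V_{a,k}}{k-1}.$$
Thus $V$ is the population gain per additional block.

With many clusters, some will show an unusually large gain. For a standard normal $Z$ with density $\varphi$ and distribution function $\Phi$, put
$$\Lambda(s)=\log \mathrm Ee^{s|Z|}=\tfrac12s^2+\log\{2\Phi(s)\},\qquad J_n(x)=\sup_{s\ge0}\{s\sqrt{nx}-n\Lambda(s)\},$$
$$\Xi(x)=\sum_{a:\,n_a\ge2}e^{-J_{n_a}(x)},\qquad \lambda^*=\inf\{x>0:\Xi(x)<1\}.$$
The number $\lambda^*$ depends only on the cluster sizes. Finally, let
$$\delta^2=\min_{a(i)\ne a(i')}\|\beta_i-\beta_{i'}\|^2_{(W_i^{-1}+W_{i'}^{-1})^{-1}},$$
with $\delta=\infty$ if $C=1$. We call the clusters *well separated* if $\delta^2\ge7(\lambda+\log D)$.

**Theorem 1.** *Assume (1) and (3), with arbitrary designs.*

*(a) CLUSBIC fails if $\liminf V/\lambda>1$. It is consistent if $\limsup V/\lambda<1$, the clusters are well separated, and*
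$$K\log(1+n_{\max}/K)+\log C=o(\lambda).\tag{4}$$

*(b) For any number of clusters, CLUSBIC is consistent if $\limsup\lambda^*/\lambda<1$ and the clusters are well separated. It fails if $\liminf\lambda^*/\lambda>1$ and $W_i$ is constant within each true cluster.*

*(c) We have $V\le2n_{\max}/\pi$, with equality if $W_i$ is constant on a largest cluster. If $n_{\max}\ge2$, then*
$$2n_{\max}/\pi\le\lambda^*\le\big(\sqrt{2n_{\max}/\pi}+\sqrt{2\log C}\big)^2.$$

*Proof.* See Appendix A. □

In the setting of [1], $\lambda^*$ is bounded and $\delta^2$ is of order $N$, so part (b) applies.

**Remark 1.** Suppose only that the $\varepsilon_i$ are independent and satisfy $\mathrm E\exp(v^{\mathrm T}\varepsilon_i)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$, with $\sigma$ known. The consistency claim in (b) then holds with $\lambda^*$ replaced by $2\log\sum_a2^{n_a}$. This is also proved in Appendix A.

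Closer clusters allow two further errors. The first is to use too few blocks. Define
$$\mathrm{bias}(B)=\min_b\sum_{i\in B}\|\beta_i-b\|_{W_i}^2,\qquad \mathrm{bias}(m)=\sum_{B\in m}\mathrm{bias}(B),\qquad U=\min_{|m|<C}\frac{\mathrm{bias}(m)}{C-|m|}.$$
The second is to misplace a single shape. Let $\Delta_{ib}=\|\beta_i-\beta_{(b)}\|_{W_i}$ and $\Delta_i=\min_{b\ne a(i)}\Delta_{ib}$, and let $\tau>0$ solve
$$\sum_{i=1}^D\exp(-\tau\Delta_i^2/8)=1 .$$
We call the centres *uncrowded* if
$$\Omega(\gamma):=\max_i\sum_{b\ne a(i)}e^{-\gamma\Delta_{ib}^2}\to0\quad\text{for every fixed }\gamma>0.\tag{5}$$
For example, (5) holds if $\log C=o(\min_i\Delta_i^2)$.

**Theorem 2.** *Assume (1), (3), $C\ge2$ and $\log C=o(\lambda)$. Suppose that $H\preceq W_i\preceq\kappa H$ for all $i$, where $H$ is positive definite and $\kappa$ is fixed. Put*
$$\rho=\max\{V/\lambda,\ \lambda/U,\ \tau\}.$$

*(a) CLUSBIC fails if $\liminf\rho>1$.*

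*(b) CLUSBIC is consistent if $\limsup\rho<1$ and the centres are uncrowded.*

*(c) Condition (5) can be omitted from (b) if $\min(K,\log C)=o(\log\lambda)$, in particular if $K$ or $C$ is bounded.*

*Proof.* See Appendix B. □

## 2 Application

We now take $\lambda=K\log N$ and assume (3). Since $C\le N$, the condition $\log C=o(\lambda)$ holds whenever $K\to\infty$ or $C=N^{o(1)}$.

**A common grid.** Let all $W_i$ equal $W$, and put $\ell_{ab}=\|\beta_{(a)}-\beta_{(b)}\|_W$. Then
$$U=\min_{a\ne b}\frac{n_an_b}{n_a+n_b}\,\ell_{ab}^2 .$$
To see this, call the right side $u$. Merging two clusters gives $U\le u$. Conversely, with $s_{aB}=|B\cap G_a|$,
$$\mathrm{bias}(m)=\sum_B\sum_{a<b}\frac{s_{aB}s_{bB}}{|B|}\ell_{ab}^2\ge u\sum_{B,a}\frac{s_{aB}}{n_a}\Big(1-\frac{s_{aB}}{|B|}\Big)\ge u(C-|m|).$$
Under the assumptions of Theorem 2, with uncrowded centres, the region of consistency is therefore
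$$\frac2\pi\,n_{\max}<K\log N<\min_{a\ne b}\frac{n_an_b}{n_a+n_b}\,\ell_{ab}^2,\qquad\tau<1,$$
each inequality holding by a fixed factor. If all $\Delta_i$ equal $\Delta$, the last condition is the familiar $\Delta^2>8\log D$ of [7, 8].

The first inequality shows that adding cells to a cluster eventually makes CLUSBIC fail, however distinct the clusters are. The planar example of [1] has $K=33$ and $N=10^4$, for which $(\pi/2)K\log N\approx477$. Its ten cells are far below this value, although our results are asymptotic and give no finite-sample guarantee.

**Many clusters.** Let $K$ be fixed, with $C=N^{\gamma+o(1)}$ well-separated clusters, each of size $(\nu+o(1))\log N$ for some $\nu>0$. Then $\Xi(x\log N)=N^{\gamma-J_\nu(x)+o(1)}$. By Theorem 1(b), CLUSBIC is consistent for all designs if $\gamma<J_\nu(K)$. For equal designs it fails if $\gamma>J_\nu(K)$ or $\nu>\pi K/2$.

**Crowded centres.** Without (5) a fourth kind of error appears: a spurious cluster can collect one stray shape from each of many true clusters.

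**Proposition 1.** *There is a sequence of models with a common design, $\lambda=K\log N$, $\log C=o(\lambda)$ and $\limsup\rho\le4/5$ for which CLUSBIC fails.*

*Proof.* See Appendix C. □

## 3 Conclusion

For well-separated clusters, we have found the minimal penalty that protects CLUSBIC in every design. For comparable designs and uncrowded centres with $\log C=o(\lambda)$, we have found its whole region of consistency, up to the boundary $\rho\to1$.

The results concern the global minimizer of the criterion, not the path of a greedy dendrogram. The sharp constants are proved for Gaussian errors. Remark 1 gives a sufficient condition for sub-Gaussian errors, and we do not treat the general smooth likelihoods discussed in [1]. The sharp separation threshold for crowded centres remains open.

## A

Take $\sigma=1$ and write $L_x(m)=\mathrm{RSS}(m)+x|m|$. The four lemmas below are proved in Appendix C.

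**Lemma 1.** *There is a sequence $\epsilon_N\to0$ such that, w.h.p., every minimizer of (2) minimizes $L_x$ for some $x$ with $|x/\lambda-1|\le\epsilon_N$.*

We call such $x$ *admissible*. It suffices to study $L_x$ simultaneously for all admissible $x$.

The vectors $e_i=W_i^{-1/2}\mathbf X_i^{\mathrm T}\varepsilon_i$ are independent and standard Gaussian. Put
$$f_i(b)=2e_i^{\mathrm T}W_i^{1/2}b-\|b\|_{W_i}^2,\qquad g_B=\max_b\sum_{i\in B}f_i(b)\sim\chi_K^2.$$
Splitting $G_a$ into cells $B_1,\dots,B_k$ lowers the RSS by $\sum_jg_{B_j}-g_{G_a}$. Let $\Gamma_{a,k}$ be the maximum of $\sum_jg_{B_j}$ over all such splits.

**Lemma 2.** *For $t,\theta>0$,*
$$\mathrm E\exp\Big(\frac{t\,\Gamma_{a,k}}{1+\theta}\Big)\le e^{kc_\theta}\sup_{b_1,\dots,b_k}\prod_{i\in G_a}\mathrm E\exp\big\{t\max_jf_i(b_j)\big\},$$
*where $c_\theta=\frac{3K}2\log(e+en_{\max}/K)+\frac K2\log(1+1/\theta)$.*

For $0<t<1/2$, let $M(t)=\max_{s\ge0}\exp\{\Lambda(s)-s^2/(4t)\}$.

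**Lemma 3.** *Let $k\ge2$, $0<t<1/2$ and $F=F(z;w_1,\dots,w_k)$. Then*

*(a) $\log\mathrm Ee^{tF}\le\frac t{1-2t}\,\mathrm EF\big(z;(1-2t)w_1,\dots,(1-2t)w_k\big)$;*

*(b) $\mathrm Ee^{tF/(k-1)}\le M(t)$;*

*(c) $\mathrm Ee^{F/2}\le k$.*

**Lemma 4.** *(a) $J_n(x)=0$ for $x\le2n/\pi$, and $x/2-n\log2\le J_n(x)\le x/2$ for all $x\ge0$.*

*(b) $J_n(x')\ge J_n(x)+(\sqrt{x'}-\sqrt x)^2/2$ for $x'\ge x\ge2n/\pi$.*

*(c) If $x>2n/\pi$, there is $t\in(0,1/2)$ with $tx-n\log M(t)=J_n(x)$.*

*Proof of Theorem 1.*

**Step 1. Well-separated clusters are not mixed.** Let $m$ minimize $L_x$, and let $\hat\beta_i$ be the least squares estimate from shape $i$ alone. Suppose that $i\ne i'$ lie in one block, with fitted vector $b$. Making $i$ a singleton cannot lower $L_x$, so $\|\hat\beta_i-b\|_{W_i}^2\le x$, and likewise for $i'$. Adding these inequalities and minimizing over $b$ gives
$$\|\hat\beta_i-\hat\beta_{i'}\|^2_{(W_i^{-1}+W_{i'}^{-1})^{-1}}\le2x\le2.02\lambda .$$
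If $a(i)\neq a(i')$, the left side is the squared norm of a Gaussian vector with identity covariance and mean of norm at least $\delta$. By the Cauchy–Schwarz inequality, $\delta\ge\sqrt{2.02\lambda}+\sqrt{4\log D+\lambda/10}$. Projecting on the direction of the mean and summing over pairs bounds the probability of any such event by $e^{-\lambda/20}$.

So w.h.p. every minimizer refines $m_0$. Consistency follows once we show that, for some fixed $\epsilon>0$, w.h.p.
$$\Gamma_{a,k}\le(1-\epsilon)\lambda(k-1)\quad\text{for all $a$ and all }k\ge2.\tag{6}$$

**Step 2. Consistency in (a).** Suppose that $V\le(1-2\epsilon)\lambda$ and (4) holds. Fix $t,\theta>0$ so small that
$$\frac{1-\epsilon}{1+\theta}-\frac{1-2\epsilon}{1-2t}\ge\frac\epsilon2.$$
Lemmas 2 and 3(a) and Markov's inequality give
$$\Pr\{\Gamma_{a,k}>(1-\epsilon)\lambda(k-1)\}\le\exp\{-(k-1)(t\epsilon\lambda/2-2c_\theta)\}.$$
By (4), $c_\theta+\log C=o(\lambda)$. Summing over $a$ and $k$ proves (6).

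**Step 3. Failure in (a).** For a fixed $\epsilon\in(0,1)$, choose $a$ and $k$ with $V_{a,k}\ge(1+\epsilon)\lambda(k-1)$. Choose $b_1,\dots,b_k$ such that $S=\sum_{i\in G_a}\max_jf_i(b_j)$ has mean at least $(1-\epsilon/4)V_{a,k}$.

Let $w_i^*=W_i^{1/2}b_j$ for the index $j$ that is maximal for shape $i$. Replacing each $b_j$ by $b_j/2$ shows that
$$V_{a,k}\ge\tfrac12\mathrm ES+\tfrac14\sum_i\mathrm E\|w_i^*\|^2.$$
The Poincaré inequality then gives $\mathrm{Var}\,S\le4\sum_i\mathrm E\|w_i^*\|^2\le16V_{a,k}$. Hence $S\ge(1+\epsilon/3)\lambda(k-1)$ w.h.p.

Split $G_a$ according to the maximal index. This creates at most $k$ cells and lowers the RSS by at least $S-g_{G_a}=S-o_p(\lambda)$. It therefore lowers $L_x$.

**Step 4. Consistency in (b).** Fix $\epsilon\in(0,1/8)$ with $x_0:=(1-4\epsilon)\lambda>\lambda^*$. Put $x_1=(1-2\epsilon)\lambda$, and define $\theta$ by $(1+\theta)x_1=(1-\epsilon)\lambda$. Only clusters with $n_a\ge2$ matter.

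Since $\Xi(x_0)<1$, Lemma 4(a) shows that $2n_a/\pi<x_0$ for these clusters, and that there are at most $e^{\lambda/2}$ of them. In particular $n_{\max}\le2\lambda$, so $c_\theta=o(\lambda)$ by (3).

Let $p_{a,k}$ be the probability that the inequality in (6) fails. Take $t$ from Lemma 4(c) for $(n_a,x_1)$, and apply Lemma 2 with $t/(k-1)$. By Lemmas 3(b) and 4(b),
$$p_{a,k}\le e^{kc_\theta-J_{n_a}(x_1)}\le e^{kc_\theta-(\sqrt{x_1}-\sqrt{x_0})^2/2}\,e^{-J_{n_a}(x_0)}.$$
Thus $\sum_ap_{a,k}\to0$ for each fixed $k$.

Lemma 2 with $t=1/2$ and Lemma 3(c) also give
$$\sum_ap_{a,k}\le\exp\{\lambda/2+kc_\theta+2\lambda\log k-(k-1)x_1/2\}.$$
For large $N$ this is at most $e^{-k\lambda/8}$ for all $k$ above an absolute constant. This proves (6).

**Step 5. Failure in (b).** Take fixed multiples $x_1,x_2,x_3$ of $\lambda$ with $\lambda<x_1<x_2<x_3<\lambda^*$. Consider a cluster of size $n\ge2$ on which $W_i$ is constant, and let $\xi_i$ be the first coordinate of $e_i$. Let $Y_n$ be the largest between-cell sum of squares of the $\xi_i$ over splits into two cells. Some split lowers the RSS by at least $Y_n$, so it suffices to find a cluster with $Y_n>x_1$.

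Splitting by sign and using the Cauchy–Schwarz inequality gives
$$Y_n\ge n^{-1}\Big\{\Big(\sum|\xi_i|\Big)^2-\Big(\sum\xi_i\Big)^2\Big\}.\tag{7}$$
Along a subsequence on which $2n_{\max}/\pi\ge x_2$, the law of large numbers finishes the proof. Assume then that $2n_{\max}/\pi<x_2$. We claim that, uniformly in $2\le n\le n_{\max}$,
$$\Pr(Y_n>x_1)\ge\exp\{-J_n(x_2)-o(\lambda)\}.\tag{8}$$

If $n\le\sqrt\lambda$, a fixed split gives a $\chi^2_1$ variable, and (8) follows from Lemma 4(a).

If $n>\sqrt\lambda$, put $y=\sqrt{x_2/n}$ and choose $s\in(0,y)$ with $\Lambda'(s)=y$. Tilt the law of each $\xi_i$ by $\exp\{s|\xi_i|-\Lambda(s)\}$. Under the tilted law $\xi_i$ is symmetric, and $|\xi_i|$ has mean $y$ and variance at most one. By Chebyshev's inequality, the event
$$\Big|\sum|\xi_i|-ny\Big|\le2\sqrt n,\qquad\Big(\sum\xi_i\Big)^2\le4n(y^2+1)$$
has tilted probability at least $1/2$. Its original probability is therefore at least $\frac12\exp\{-J_n(x_2)-2\sqrt{x_2}\}$. On this event (7) gives $Y_n\ge(\sqrt{x_2}-2)^2-4(x_2/n+1)>x_1$ for large $N$. This proves (8).

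By Lemma 4(b), the sum of the probabilities (8) over clusters is at least
$$\exp\{(\sqrt{x_3}-\sqrt{x_2})^2/2-o(\lambda)\}\,\Xi(x_3).$$
This diverges because $\Xi(x_3)\ge1$. The clusters are independent, so w.h.p. one of them has $Y_n>x_1$.

**Step 6. Part (c).** Put $\mu=\sqrt{2/\pi}$. Since $\Lambda(s)\le\mu s+s^2/2$, we have $\log M(t)\le\mu^2t/(1-2t)$. Applying Jensen's inequality to Lemma 3(b) and letting $t\to0$ gives $\mathrm EF\le\mu^2(k-1)$. Equality holds for $k=2$ and $w_1=-w_2$ of norm $\mu$. This proves the claims on $V$. The bounds on $\lambda^*$ follow from Lemma 4(a) and from Lemma 4(b) with $x=2n/\pi$. □

*Proof of Remark 1.* Lemma 2 uses only independence between shapes, and Step 1 uses only a one-dimensional sub-Gaussian tail bound. We still have $\mathrm Ee^{f_i(b)/2}\le1$, so $\mathrm E\exp\{\max_jf_i(b_j)/2\}\le k\le2^{k-1}$. Hence
$$p_{a,k}\le\big(2^{n_a}e^{2c_\theta-x_1/2}\big)^{k-1}.$$
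Choose $\epsilon$ with $2\log\sum_a2^{n_a}\le(1-4\epsilon)\lambda$. Then $c_\theta=o(\lambda)$, and the sum of these bounds tends to zero. □

## B

*Proof of Theorem 2.* After a linear change of coefficients, $H=\mathbf I$. Put $\ell_{ab}=\|\beta_{(a)}-\beta_{(b)}\|$, $\ell_a=\min_{b\ne a}\ell_{ab}$ and $\ell=\min_a\ell_a$. Then $\ell_{a(i)b}^2\le\Delta_{ib}^2\le\kappa\ell_{a(i)b}^2$, and
$$\frac1{2|B|}\sum_{i,i'\in B}\ell_{a(i)a(i')}^2\le\mathrm{bias}(B)\le\frac\kappa{2|B|}\sum_{i,i'\in B}\ell_{a(i)a(i')}^2.\tag{9}$$

**Step 1. Conditioning on the fitted centres.** In this step we assume only that
$$V\le2\lambda,\qquad \kappa n_a\ell_{ab}^2\ge\lambda/2\quad\text{for all }a\ne b.\tag{10}$$
Both hold if $\rho\le1$, since merging $G_a$ with $G_b$ shows that $U\le\kappa n_a\ell_{ab}^2$. Taking $b_1=-b_2$ of norm $\mu/\kappa$ in the definition of $V_{a,2}$ gives $V\ge2n_{\max}/(\pi\kappa)$. Hence $n_{\max}=O(\lambda)$, and (4) holds.

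Let $\tilde\beta_a$ be the least squares fit on $G_a$, and put $\zeta=\sqrt{\lambda(K+\log C)}=o(\lambda)$. By fact (i) of Appendix C, w.h.p.
$$n_a\|\tilde\beta_a-\beta_{(a)}\|^2\le\zeta\quad\text{for all }a.$$
By (10), each difference $\tilde\beta_a-\tilde\beta_b$ then equals $\beta_{(a)}-\beta_{(b)}$ up to an error of norm $o(\ell_{ab})$, uniformly. The quantity $\mathrm{bias}(B)^{1/2}$ is a seminorm in the centres, and (9) holds for any centres. Replacing true by fitted centres therefore changes every $\ell_{ab}$, $\Delta_{ib}$ and $\mathrm{bias}(B)$, and so $U$ and $\tau$, by a uniform factor $1+o(1)$. It also preserves (5).

We condition on the fitted centres, and from now on these symbols refer to them. For a constant $c_0>0$,
$$\Delta_{ib}^2\ge c_0\lambda/\min(n_{a(i)},n_b),\qquad b\neq a(i).\tag{11}$$

Put $u_i=W_i^{1/2}(\hat\beta_i-\tilde\beta_{a(i)})$ and $v_i=W_i^{1/2}u_i$. The array $(u_i)$ is an orthogonal projection of $(e_i)$ and is independent of the fitted centres; this independence is also used in [8, 9]. Write $v_B=\sum_{i\in B}v_i$ and $q(B)=\|v_B\|^2_{W_B^{-1}}$. Then $v_{G_a}=0$. For fixed $B$ and $h_i$,
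$$\mathrm{Cov}(v_B)\preceq W_B,\qquad\mathrm{Var}\Big(\sum_iv_i^{\mathrm T}h_i\Big)\le\sum_i\|h_i\|_{W_i}^2.$$

Define $\mathrm{gain}(B)=\sum_{i\in B}\|u_i\|^2-\min_b\sum_{i\in B}\|\hat\beta_i-b\|_{W_i}^2$, so that
$$\mathrm{RSS}(m_0)-\mathrm{RSS}(m)=\sum_{B\in m}\mathrm{gain}(B).$$
For any vector $b$, with $h_i=\tilde\beta_{a(i)}-b$, completing the square gives
$$\mathrm{gain}(B)=-\sum_{i\in B}\big(\|h_i\|_{W_i}^2+2v_i^{\mathrm T}h_i\big)+\Big\|v_B+\sum_{i\in B}W_ih_i\Big\|_{W_B^{-1}}^2.\tag{12}$$
If $b$ attains $\mathrm{bias}(B)$, then $\sum_BW_ih_i=0$, and (12) becomes
$$\mathrm{gain}(B)=-\mathrm{bias}(B)-2\sum_{i\in B}v_i^{\mathrm T}h_i+q(B).\tag{13}$$
The *margin* $M_{ib}=\Delta_{ib}^2+2v_i^{\mathrm T}(\tilde\beta_{a(i)}-\tilde\beta_b)$ is the extra squared error from fitting shape $i$ by $\tilde\beta_b$.

**Step 2. Noise bounds for (b).** Fix $\epsilon\in(0,1/4)$ with
$$V\le(1-2\epsilon)\lambda,\qquad U\ge(1+\epsilon)\lambda,\qquad\tau\le(1-3\epsilon)^2.$$
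Put $\gamma=\epsilon/20$ and $\eta=\gamma^2/(16\kappa)$. Say that $a$ *dominates* $B$ if $|B\cap G_a|>(1-\eta)|B|$, and call $B$ *mixed* if no cluster dominates it. By (5), $\ell\to\infty$. The following bounds hold simultaneously w.h.p., with uniform $o(\lambda)$ terms.

- (E1) For every split of a true cluster into cells $S_1,\dots,S_k$, we have $\sum_jq(S_j)\le(1-\epsilon)\lambda(k-1)$.
- (E2) $q(S)\le3(\zeta+n_a)$ for every nonempty $S\subset G_a$.
- (E3) $q(T)\le3(K+\sum_{i\in T}\Delta_i^2)$ for every nonempty set $T$ of shapes.
- (E4) $M_{ib}\ge2\epsilon\Delta_{ib}^2$ for all $i$ and $b\ne a(i)$.
- (E5) $\sum_{i\in G_a}\max_{b\ne a}\{(1-\gamma)\Delta_{ib}^2-M_{ib}\}_+=o(\lambda)$ for every $a$.
- (E6) $\mathrm{gain}(B)\le-(1-\gamma)\,\mathrm{bias}(B)+o(\lambda)$ for every mixed $B$.

The sum in (E1) is the decrease in RSS, so (E1) follows from Step 2 of Appendix A.

For (E2), use fact (i) and a union bound over the $2^{n_a}$ subsets of each cluster.

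For (E3), fact (i) bounds the failure probability by $\exp(\sum_ie^{-\Delta_i^2})-1$. This tends to zero because $\tau<1$ and $\ell\to\infty$.

The failure probability of (E4) is at most
$$\sum_{i}\sum_{b\ne a(i)} e^{-(1-2\epsilon)^2\Delta_{ib}^2/8}\le\Omega(\gamma')\sum_ie^{-\tau\Delta_i^2/8}\to0,$$
where $8\gamma'=(1-2\epsilon)^2-(1-3\epsilon)^2$.

For (E5), fix $S\subset G_a$ and labels $b_i\ne a$, and put $R=\sum_S\Delta_{ib_i}^2$. The sum of $(1-\gamma)\Delta_{ib_i}^2-M_{ib_i}$ over $S$ is Gaussian, with mean $-\gamma R$ and variance at most $4R$. It exceeds $y>0$ with probability at most $\exp(-\gamma^2R/8-\gamma y/4)$. Summing over $a$, $S$ and the labels gives at most $C\exp\{n_{\max}\Omega(\gamma^2/8)-\gamma y/4\}$. This tends to zero for a suitable $y=o(\lambda)$.

For (E6), every shape in a mixed block $B$ has at least $\eta|B|$ companions from other clusters. So (9) gives
$$\mathrm{bias}(B)\ge\frac\eta2\sum_{i\in B}\ell_{a(i)}^2\ge\frac\eta{2\kappa}\sum_{i\in B}\Delta_i^2.\tag{14}$$
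By (9), there is also a cluster $a$ with $\mathrm{bias}(B)\ge\frac12\sum_{i\in B}\ell_{a(i)a}^2$. Averaging the two lower bounds gives, for $\gamma''=\gamma^2/14$,
$$\sum_{B\text{ mixed}}e^{-\gamma''\mathrm{bias}(B)}\le\sum_a\prod_{i=1}^D\Big(1+e^{-\gamma''(\ell_{a(i)a}^2+\eta\ell^2)/4}\Big)\le C\exp\Big[n_{\max}e^{-\gamma''\eta\ell^2/4}\Big\{1+\Omega\Big(\frac{\gamma''}{4\kappa}\Big)\Big\}\Big]=e^{o(\lambda)}.$$
Put $x_B=\gamma''\mathrm{bias}(B)+y$ for a suitable $y=o(\lambda)$. A union bound shows that, w.h.p., the last two terms of (13) sum to at most
$$2\sqrt{2x_B\,\mathrm{bias}(B)}+2K+3x_B\le\frac\gamma2\mathrm{bias}(B)+\frac7\gamma x_B+2K=\gamma\,\mathrm{bias}(B)+o(\lambda)$$
for all mixed $B$. This proves (E6).

Steps 3 to 5 are deterministic and apply to any partition $m$.

**Step 3. Dominated blocks.** Let $a$ dominate $B$. Put $S=B\cap G_a$, $T=B\setminus G_a$ and $R=\sum_T\Delta_{ia}^2$, and use (12) with $b=\tilde\beta_a$. If $T$ is empty, then $\mathrm{gain}(B)=q(S)$. Otherwise we have
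$$W_B\succeq W_S,\qquad W_B^{-1}\preceq\frac{\kappa|T|}{|B|}W_T^{-1},\qquad\Big\|\sum_TW_ih_i\Big\|_{W_T^{-1}}^2\le R.$$
Together with (E3) and $\|v+w\|^2\le(1+\gamma)\|v\|^2+(2/\gamma)\|w\|^2$, these give
$$\mathrm{gain}(B)\le(1+\gamma)q(S)-\sum_TM_{ia}+\frac{16\kappa}\gamma\frac{|T|}{|B|}(K+R).$$
The coefficient of $R$ is at most $\gamma$. If $|B|\ge n_a/2$, then $K|T|/|B|=o(R)$ by (11). Otherwise we call $B$ *small*, and use $K=o(\lambda)$. Hence
$$\mathrm{gain}(B)\le(1+\gamma)q(S)-\sum_T(M_{ia}-2\gamma\Delta_{ia}^2)+o(\lambda)\,1\{B\text{ small}\}.\tag{15}$$

**Step 4. The gain from one cluster.** Suppose that $a$ dominates $k_a$ blocks, which meet $G_a$ in $S_1,\dots,S_{k_a}$. Let $O$ be the rest of $G_a$, and put $Q_a=\sum_jq(S_j)$ and $E_a=\sum_{i\in O}\Delta_i^2$. We claim that, for a small fixed $f>0$ and large $N$,
$$Q_a\le(1-\epsilon/2)\lambda(k_a-1)_++7\kappa fE_a.\tag{16}$$
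Put $k_0=\lceil2/\epsilon\rceil$. There is nothing to prove if $k_a=0$, and four cases remain.

1. If $k_a>k_0$, treat $O$ as at most one more cell in (E1). Then $Q_a\le(1-\epsilon)\lambda k_a\le(1-\epsilon/2)\lambda(k_a-1)$.

2. If $k_a\le k_0$ and $|O|\ge fn_a$, then $E_a\ge f\max(c_0\lambda,n_a\ell^2)$. By (E2), $Q_a\le3k_0(\zeta+n_a)=o(E_a)$.

3. If $k_a=1$ and $|O|<fn_a$, then $v_{S_1}=-v_O$. By (E3) and (11), $Q_a\le6\kappa(|O|/n_a)(K+E_a)\le\{6\kappa f+o(1)\}E_a$.

4. If $2\le k_a\le k_0$ and $|O|<fn_a$, let $S_1$ be the largest cell and put $S'=S_1\cup O$. Then $W_O\preceq f'W_{S_1}$ with $f'=2\kappa k_0f$, so
$$q(S_1)^{1/2}\le\{(1+f')q(S')\}^{1/2}+\{f'q(O)\}^{1/2},$$
where $q(\emptyset)=0$. By (E2), both $q(S')$ and $q(O)$ are $O(\lambda)$. Thus $q(S_1)\le q(S')+\epsilon\lambda/2$ if $f$ is small enough. Now apply (E1) to $S',S_2,\dots,S_{k_a}$.

**Step 5. Summation.** Call $a$ *dissolved* if $k_a=0$. Let $d$ be the number of dissolved clusters, $p$ the number of mixed blocks, and $r=\sum_a(k_a-1)_+$. Then $|m|-C=p+r-d$.

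A shape $i$ is *foreign* if its block is dominated by some $a\ne a(i)$; its cost is $\Delta_{ia}^2$. Let $R_1$ be the total bias of the mixed blocks plus the total cost of the foreign shapes from dissolved clusters. Let $R_2$ be the total cost of the other foreign shapes. By (14),
$$\sum_aE_a\le(2\kappa/\eta)(R_1+R_2).\tag{17}$$

Form a new partition as follows. Each undissolved $G_a$ is joined with the shapes of dissolved clusters that lie in blocks dominated by $a$. Each mixed block keeps only its shapes from dissolved clusters. The new partition has at most $C-d+p$ blocks and bias at most $R_1$. By the definition of $U$,
$$R_1\ge(1+\epsilon)\lambda(d-p)_+.\tag{18}$$

Now add (E6) and (15) over the blocks of $m$. Use (E5) for the foreign shapes from dissolved clusters and (E4) for the others. If $s$ is the number of small blocks, this gives
$$\mathrm{RSS}(m_0)-\mathrm{RSS}(m)\le-(1-3\gamma)R_1-\epsilon R_2+(1+\gamma)\sum_aQ_a+o(\lambda)(p+d+s).$$

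At most $2r$ small blocks belong to clusters with $k_a\ge2$. A dissolved cluster has $E_a\ge c_0\lambda/2$ by (11), and so does a cluster whose only dominated block is small. Since $p\le(p-d)_++d$, (17) bounds the last term by
$$o(\lambda)\{(p-d)_++r\}+o(R_1+R_2).$$
Decrease $f$ so that $14(1+\gamma)\kappa^2f/\eta\le\gamma$. Then (16) and (17) yield
$$\mathrm{RSS}(m_0)-\mathrm{RSS}(m)\le-(1-5\gamma)R_1-(\epsilon-2\gamma)R_2+(1-\epsilon/4)\lambda r+o(\lambda)(p-d)_+.$$
By (18), $(1-6\gamma)R_1\ge x(d-p)_+$ for admissible $x$. Subtracting $x(p+r-d)$, we obtain for large $N$
$$L_x(m_0)-L_x(m)\le-\gamma R_1-(\epsilon-2\gamma)R_2-\epsilon\lambda r/8.$$
The right side is negative unless $R_1=R_2=r=0$. In that case there are no mixed blocks, no foreign shapes and no split clusters, so $m=m_0$. This proves (b).

**Step 6. Part (a).** We may pass to subsequences. If $\liminf V/\lambda>1$, apply Theorem 1(a). If $\kappa n_a\ell_{ab}^2<\lambda/2$ for two true centres, merging the two clusters raises the RSS by a noncentral $\chi_K^2$ variable with noncentrality below $\lambda/2$. This lowers $L_x$ w.h.p. We may therefore assume (10) and use Step 1. For some fixed $\epsilon\in(0,1/2)$, one of two cases remains.

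Suppose first that $U\le(1-\epsilon)\lambda$. Choose $m$ with $j=C-|m|\ge1$ and $\mathrm{bias}(m)\le(1-\epsilon)\lambda j$. By (13),
$$\mathrm{RSS}(m)-\mathrm{RSS}(m_0)\le(1-\epsilon)\lambda j+O_p(\sqrt{\lambda j}).$$
So $L_x(m)<L_x(m_0)$ w.h.p.

Suppose next that $\tau\ge1+\epsilon$. A shape with a negative margin can be moved so as to lower $L_x$. Given the fitted centres, $(u_i)$ has the law of $(e_i'-W_i^{1/2}\xi_{a(i)})$. Here the $e_i'$ are new independent standard Gaussian vectors, and $\xi_a=W_{G_a}^{-1}\sum_{G_a}W_i^{1/2}e_i'$. W.h.p. $\|W_i^{1/2}\xi_{a(i)}\|^2\le\kappa\zeta/n_{a(i)}=o(\Delta_i^2)$ for all $i$.

The margin of shape $i$ against its nearest other centre is thus $\{1+o(1)\}\Delta_i^2-2\Delta_iZ_i$, with independent standard normal $Z_i$. It is negative when $Z_i>(1+\epsilon/8)\Delta_i/2$. The probabilities of these independent events sum to at least a constant times
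$$\sum_i\exp\{-(1+\epsilon/2)\Delta_i^2/8\}.$$
If $\ell\to\infty$, this sum is at least $e^{\epsilon\ell^2/16}$, because $\tau\ge1+\epsilon$. If $\ell$ is bounded, (11) shows that a cluster attaining $\ell$ has diverging size, and all its $\Delta_i$ are bounded. In both cases the sum diverges, so w.h.p. some margin is negative.

**Step 7. Part (c).** Return to the true centres. If $\rho<1$, then $\tau<1$ gives $\kappa\ell_a^2\ge8\log n_a$, and $U>\lambda$ gives $\kappa\ell_a^2\ge\lambda/n_a$. Hence $\kappa\ell^2\ge4\log\lambda$ for large $N$. By comparing volumes, at most $(2j+3)^K$ centres lie within distance $(j+1)\ell$ of a given one. Therefore, for every $\gamma>0$,
$$\Omega(\gamma)\le\min\Big\{Ce^{-\gamma\ell^2},\ \sum_{j\ge1}(2j+3)^Ke^{-\gamma j^2\ell^2}\Big\}\to0.\qquad\square$$

## C Supplementary Material

We use the following standard facts. Here $\mathrm{KL}(\nu)$ is the Kullback–Leibler divergence of $\nu$ from the law of $z\sim\mathcal N(0,\mathbf I_K)$.

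(i) If $Y$ is centred Gaussian in $\mathbb R^K$ with covariance at most $\mathbf I$, then $\Pr(\|Y\|^2\ge2K+3x)\le e^{-x}$ [14, Lemma 1].

(ii) $\log\mathrm Ee^{h(z)}\ge\mathrm E_\nu h-\mathrm{KL}(\nu)$, with equality when $\nu$ has density proportional to $e^h$ relative to the law of $z$.

(iii) $Y\sim\nu$ can be coupled with $z$ so that $\mathrm E\|Y-z\|^2\le2\,\mathrm{KL}(\nu)$ [15].

(iv) $\mathrm{Var}\,h(z)\le\mathrm E\|\nabla h(z)\|^2$ for Lipschitz $h$ (the Poincaré inequality).

(v) The function $\psi=\varphi/\Phi$ satisfies $-1<\psi'<0$. Indeed $\log\Phi$ is strictly concave, and $1+\psi'(u)=\mathrm{Var}(Z\mid Z<u)$.

*Proof of Lemma 1.* Only unknown $\sigma$ needs an argument. If $\hat m$ is a minimizer, then for every $m$,
$$\lambda(|\hat m|-|m|)\le N\log\frac{\mathrm{RSS}(m)}{\mathrm{RSS}(\hat m)}\le N\,\frac{\mathrm{RSS}(m)-\mathrm{RSS}(\hat m)}{\mathrm{RSS}(\hat m)}.$$
So $\hat m$ minimizes $L_x$ with $x=\lambda\,\mathrm{RSS}(\hat m)/N$. Now $\mathrm{RSS}(\hat m)$ is at least the RSS of the partition into singletons, which is $\chi^2_{N-DK}$. It is at most $e^{C\lambda/N}\mathrm{RSS}(m_0)$, where $\mathrm{RSS}(m_0)\sim\chi^2_{N-CK}$. By (3), both bounds equal $N\{1+o_p(1)\}$. □

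*Proof of Lemma 2.* We combine the method of mixtures [16] with the Cauchy–Binet formula, used as in volume sampling [17]. Let $\mathcal S$ be the family of nonempty subsets of $G_a$ with at most $K$ elements. Then $|\mathcal S|\le A:=(e+en_{\max}/K)^K$. Let $\Pi$ be the uniform mixture of the laws $\mathcal N(0,(2t\theta W_S)^{-1})$, $S\in\mathcal S$.

Fix a nonempty $B\subset G_a$. By the Cauchy–Binet formula, $\det W_B$ is the sum of the squared $K\times K$ minors of the stacked design. Each minor involves at most $K$ shapes. Hence some $S\in\mathcal S$ with $S\subset B$ satisfies $\det W_B\le A\det W_S$.

Write $\sum_Bf_i(b)=g_B-\|b-\hat b\|_{W_B}^2$, where $\|\hat b\|_{W_B}^2=g_B$. Keeping one component of $\Pi$ and using $W_S\preceq W_B$, we get
$$\begin{aligned}\int e^{t\sum_Bf_i(b)}\,d\Pi(b)&\ge\frac{e^{tg_B}}A\det\Big(\frac{t\theta W_S}\pi\Big)^{1/2}\int e^{-t\|b-\hat b\|_{W_B}^2-t\theta\|b\|_{W_B}^2}\,db\\&=\frac1A\Big(\frac\theta{1+\theta}\Big)^{K/2}\Big(\frac{\det W_S}{\det W_B}\Big)^{1/2}e^{tg_B/(1+\theta)}\ \ge\ e^{-c_\theta+tg_B/(1+\theta)}.\end{aligned}$$
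Multiplying over the cells of an optimal split gives
$$e^{t\Gamma_{a,k}/(1+\theta)}\le e^{kc_\theta}\int\exp\Big\{t\sum_{i\in G_a}\max_jf_i(b_j)\Big\}\,d\Pi(b_1)\cdots d\Pi(b_k).$$
The measure $\Pi$ is not random. Taking expectations and using independence completes the proof. □

*Proof of Lemma 3.* Part (c) holds because $\mathrm E\exp(z^{\mathrm T}w-\|w\|^2/2)=1$.

For (a), facts (ii) and (iii) give $\log\mathrm Ee^{tF}\le\mathrm E\sup_v\{tF(z+v)-\|v\|^2/2\}$, which is the dual form of (iii) from [18]. The supremum equals $t\max_j\{2z^{\mathrm T}w_j-(1-2t)\|w_j\|^2\}$, which gives (a).

For (b), first let $k=2$. If $w_1=w_2$, the expectation is at most $1\le M(t)$. Otherwise the two points are maximal on complementary half-spaces, of probabilities $\Phi(u)$ and $\Phi(-u)$ for some $u$. Put $\alpha=1/(2t)-1>0$ and $s_j=2t\|w_j\|$. Shifting the Gaussian mean by $2tw_j$ shows that the $j$th half-space contributes at most $e^{-\alpha s_j^2/2}\Phi(\pm u+s_j)$. Thus
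$$\mathrm Ee^{tF}\le h(u)+h(-u),\qquad h(u)=\max_se^{-\alpha s^2/2}\Phi(u+s).$$
Since $2h(0)=M(t)$, it suffices to show that $h'(u)<h'(-u)$ for $u>0$.

The maximizer $s(u)$ is positive and solves $\alpha s=\psi(u+s)$. By (v), $s'=\psi'/(\alpha-\psi')>-1/(1+\alpha)$. So $\omega(u)=s(u)+u/(1+\alpha)$ is strictly increasing, and $\omega(u)+\omega(-u)>0$. Hence $\omega(u)^2>\omega(-u)^2$ for $u>0$. The claim follows from
$$h'(u)=e^{-\alpha s^2/2}\varphi(u+s)=\frac1{\sqrt{2\pi}}\exp\Big\{-\frac{(1+\alpha)\,\omega(u)^2}2-\frac{\alpha u^2}{2(1+\alpha)}\Big\}.$$

For general $k$, put $t'=t/(k-1)$. Let $Y$ have the law $\nu$ with density proportional to $e^{t'F}$ relative to the law of $z$. Let $\bar y=\mathrm EY$, and let $\nu^\circ$ be the law of $Y-\bar y$. Then $\mathrm{KL}(\nu)=\mathrm{KL}(\nu^\circ)+\|\bar y\|^2/2$.

Let $A_j$ be the event that $j$ is the first maximal index in $F(Y)$. Put $p_j=\Pr(A_j)$ and $\pi_j=\mathrm E\{(Y-\bar y)1_{A_j}\}$, and discard the indices with $p_j=0$. Maximizing over each $w_j$ with the events held fixed gives
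$$\mathrm EF(Y)\le\|\bar y\|^2+\sum_j\|\pi_j\|^2/p_j.$$
If $p_j<1$, apply (ii) to $\nu^\circ$, together with the case $k=2$ for the points $\pi_j/p_j$ and $-\pi_j/(1-p_j)$. This gives
$$t\|\pi_j\|^2/p_j\le(1-p_j)\{\mathrm{KL}(\nu^\circ)+\log M(t)\},$$
which is also true if $p_j=1$. Since $\sum_j(1-p_j)\le k-1$, we conclude that
$$\log\mathrm Ee^{t'F}=t'\,\mathrm EF(Y)-\mathrm{KL}(\nu)\le(t'-\tfrac12)\|\bar y\|^2+\log M(t)\le\log M(t).\qquad\square$$

*Proof of Lemma 4.* We have $\Lambda'(s)=s+\psi(s)$. So $\Lambda'(0)=\sqrt{2/\pi}$, and $0<\Lambda''<1$ by (v). Part (a) follows from convexity and from $s^2/2\le\Lambda(s)\le s^2/2+\log2$ for $s\ge0$.

Let $y=\sqrt{x/n}$ and $y'=\sqrt{x'/n}$, and let $s\ge0$ solve $\Lambda'(s)=y$. Then $J_n(x)=n\{sy-\Lambda(s)\}$. For (b), use $s+y'-y$ in the supremum defining $J_n(x')$, together with $\Lambda''<1$.

For (c), take $t=s/(2y)$, which lies in $(0,1/2)$. The concave function $s'\mapsto\Lambda(s')-s'^2/(4t)$ is stationary at $s$. Hence $\log M(t)=\Lambda(s)-sy/2$, which gives the identity. □

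*Proof of Proposition 1.* Let $C\to\infty$ and $K=\lceil\log^2C\rceil$. Give each cluster $n=K\lceil\log C\rceil$ shapes, with $\sigma=1$, $N_i=C$ and $W_i=\mathbf I$. Then $\lambda\sim2n$, and (3) holds.

By Hoeffding's inequality for random sign vectors, there are $C$ unit vectors in $\mathbb R^K$ with pairwise inner products at most $3/\sqrt{\log C}$. Multiply them by $\sqrt{5\log C}$ to obtain the centres. Then $\ell^2\ge\{10-o(1)\}\log C$. Hence $V/\lambda\to1/\pi$, $\lambda/U\to0$ and $\tau\le8\log D/\ell^2\le4/5+o(1)$.

Condition on the fitted centres as in Step 1 of Appendix B, so that $\|\tilde\beta_a\|^2=\{5+o(1)\}\log C$ uniformly. Select one shape $i$ from each cluster $a$. Fitting it by the zero vector instead of $\tilde\beta_a$ lowers its squared error by $-2u_i^{\mathrm T}\tilde\beta_a-\|\tilde\beta_a\|^2$. This is at least one with probability $C^{-5/8+o(1)}$, independently across clusters.

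So w.h.p. at least $C^{1/3}$ of the selected shapes have this property. Pooling them in one new block lowers the RSS by at least $C^{1/3}>2\lambda$, and hence lowers $L_x$. □
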